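# Sharp Convergence Rates of Stochastic Kriging with Random Covariates for Every Spectrum and Every Number of Replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulation with covariates, each of finitely many system designs is simulated $n$ times at each of $m$ random covariate points. Stochastic kriging (SK) models fitted to the output are then used to predict performance and to select a design. Li, Gao and Du bounded the maximal integrated mean squared error (IMSE) and the integrated probability of false selection (IPFS) of this procedure when the kernel eigenfunctions have bounded moments of order $2r$. Their bounds contain a remainder that is polynomial in $m$ and, for kernels of infinite rank, grows with $n$. We determine the correct remainder. For every summable eigenvalue sequence $(\mu_l)$, every $r>1$ and all $m,n$, the worst-case expected IMSE of an SK model with known trend has order

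$$\sum_l\frac{\mu_l}{1+mn\mu_l}+\sum_l\mu_l\min\Big(1,\frac lm\Big)^{r-1}\exp\Big\{-\Theta\Big(\frac{m}{l^{r/(r-1)}}\Big)\Big\}.$$

This leads to sharp rates for the maximal IMSE, uniformly in $n$ and under weaker assumptions. For polynomially decaying kernels there is a phase transition when $r$ equals the decay exponent, and Matérn kernels exhibit all three regimes. With normal noise we also find the exact worst-case order of the IPFS under polynomial decay.

**Keywords:** simulation with covariates, stochastic kriging, convergence rate, leverage function, ranking and selection

## 1 Introduction

The performance of a simulated system often depends on covariates that become known only shortly before a decision is due. One remedy is to simulate in advance at randomly drawn covariate values, fit a metamodel for each design, and consult the metamodels when the actual value arrives. The offline effort has two components: the number $m$ of covariate points and the number $n$ of replications at each point. With stochastic kriging (Ankenman et al. 2010), fitting costs order $m^3$ operations, while replications are simply averaged. It is therefore useful to know how far replications can substitute for covariate points.

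Li, Gao and Du (2022), referred to below as LGD, analyzed this procedure. They assume that the kernel eigenfunctions have uniformly bounded moments of order $2r$, with $r\ge2$. Their main result (Theorem 3) bounds the maximal IMSE in probability for three types of kernels. The table compares it with Theorem 3 of this paper. Here $d$ is the covariate dimension and $\alpha=1+2\nu/d$, where $\nu$ is the smoothness. Each bound is the leading term plus a remainder.

| Eigenvalues | Leading term | Remainder in LGD | Remainder here |
|---|---|---|---|
| finite rank | $(mn)^{-1}$ | $m^{-r/2}$ | none |
| $\mu_l\lesssim e^{-cl^{\kappa/d}}$ | $\dfrac{\log^{d/\kappa}(mn)}{mn}$ | $\dfrac{\log^{r(\kappa+d)/\kappa}(mn)}{m^{r/2}}$ | $\exp\{-cm^{(1-1/r)\kappa/d}\}$ |
| $\mu_l\lesssim l^{-\alpha}$ | $(mn)^{-(1-1/\alpha)}$ | $\dfrac{n^{r/\alpha}\log^r(mn)}{m^{r(1-2/\alpha)}}$, for $\alpha>2$ | $R_{\alpha,r}(m)$, for all $\alpha>1$ |

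The last entry is

$$R_{\alpha,r}(m)=\begin{cases}m^{-(\alpha-1)},&r>\alpha,\\ m^{-(\alpha-1)}\log m,&r=\alpha,\\ m^{-\alpha(1-1/r)},&r<\alpha.\end{cases}$$

### 1.1 Contributions

First, we characterize the worst-case IMSE of one SK model for an arbitrary eigenvalue sequence (Theorems 1 and 2). The bounds hold for all $m$ and $n$, and their constants do not depend on the spectrum. No decay law is assumed and no logarithmic factor is lost. The upper bound uses a weaker assumption than that of LGD, while the lower bound holds under theirs.

Second, we deduce the rates in the table for the maximal IMSE of several SK models with unknown trends (Theorem 3). They cannot be improved, apart from the values of the constants. The three polynomial regimes all occur for Matérn kernels when the covariate density vanishes at a boundary point (Proposition 1).

Third, we show that with normal noise the IPFS decays at the $r$-th power of the leading term when $n$ is fixed. For polynomial decay we find its worst-case order jointly in $m$ and $n$ (Theorem 4).

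The usual analysis discards the event on which an empirical covariance operator fails to be close to its mean. We keep that event and count the directions in which the operator is too small (Lemma 1). Integrating this count over all regularization levels bounds the IMSE.

### 1.2 Literature Review

The first related line of work concerns learning curves of Gaussian process regression. The leading term is the lower bound of Opper and Vivarelli (1999), and Le Gratiet and Garnier (2015) obtained it as a limit. The eigenvalue-tail lower bound is due to Micchelli and Wahba (1981). For a bounded kernel, Lemma 2 of Mourtada and Rosasco (2022) bounds the expected IMSE by $1+O(n)$ times the leading term, with no condition on the eigenfunctions. Thus the IMSE rate for bounded kernels and *fixed* $n$ is already known, and the issue here is the joint dependence on $m$ and $n$. Jin et al. (2022) allow the noise to decrease within a restricted range, for power-law spectra and under sup-norm bounds on the eigenfunctions.

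The second line concerns kernel regression with little or no noise. Barzilai and Shamir (2024) and Long et al. (2024) treat arbitrary noise levels. They use supremum bounds on leverage-type functions and incur logarithmic factors. Krieg and Ullrich (2021) avoid such bounds by changing the sampling distribution; see also Bach (2017). Sonnleitner and Ullrich (2023) survey this area, including Sobolev settings in which uniform random points are optimal. Lower bounds on the smallest eigenvalue of a heavy-tailed sample covariance matrix (Srivastava and Vershynin 2013, Koltchinskii and Mendelson 2015) need control of every one-dimensional marginal, which the assumption of LGD does not supply. We know of no earlier result that identifies the remainder under a finite moment condition.

Our proofs borrow several devices. The regularization levels in the proof of Theorem 1 are of the kind used by Krieg and Ullrich. We use the matrix Laplace method of Tropp (2012), made dimension-free as in Minsker (2017). Mixing orthonormal functions by Haar matrices goes back to Olevskii (1975). The exchangeability step in the proof of Theorem 4 follows Mourtada and Rosasco.

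Section 2 sets up the model. Sections 3 and 4 treat the two error measures, Section 5 gives the Matérn example, and Section 6 concludes. All proofs are in Appendix B.

## 2 Problem Formulation

We use the model of LGD and drop the design index $i$ when only one design is involved.

### 2.1 Stochastic Kriging

There are $k$ designs, and the covariate has distribution $P$ on $\mathcal X\subseteq\mathbb R^d$. The mean performance of design $i$ is

$$y_i(x)=f_i(x)^\top\beta_i+M_i(x).$$

Here $f_i$ is a vector of $q\ge0$ known functions and $\beta_i$ is unknown. The $M_i$ are independent centered Gaussian processes, not necessarily stationary. Each has a continuous kernel with a pointwise Mercer expansion

$$K(x,x')=\sum_{l\ge1}\mu_l\phi_l(x)\phi_l(x'),\qquad \mu_1\ge\mu_2\ge\dots\ge0,$$

where the $\phi_l$ are orthonormal in $L_2(P)$. We write $\mathbb H$ for the reproducing kernel Hilbert space of $K$.

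The covariate points $X_1,\dots,X_m$ and the test point $X_0$ are independent draws from $P$, independent of the $M_i$. Each design is simulated $n$ times at each $X_j$, $j\ge1$, with noise variance $\sigma^2(X_j)$. Put

$$K_y=[K(X_j,X_{j'})]_{j,j'\le m}+\operatorname{diag}\big(\sigma^2(X_j)/n\big),\qquad K_m(x)=(K(X_j,x))_{j\le m},$$

and let $F$ have rows $f(X_j)^\top$. The best linear unbiased predictor $\hat y(x)$ has mean squared error

$$\mathrm{MSE}(x)=v(x)+\eta(x)^\top(F^\top K_y^{-1}F)^{-1}\eta(x),\tag{1}$$

where

$$v(x)=K(x,x)-K_m(x)^\top K_y^{-1}K_m(x),\qquad \eta(x)=f(x)-F^\top K_y^{-1}K_m(x).$$

If the trend is known, the error is $v(x)$. We write $V=\int v\,dP$.

For $\lambda>0$, the leverage function and the effective dimension are

$$\ell_\lambda(x)=\sum_l\frac{\mu_l}{\mu_l+\lambda}\phi_l(x)^2,\qquad \gamma(\lambda)=\sum_l\frac{\mu_l}{\mu_l+\lambda}.$$

Let $\Psi(\lambda)=\lambda\gamma(\lambda)$, with $\Psi(0)=0$, and let $T(L)=\sum_{l>L}\mu_l$. The function $\Psi$ is nondecreasing and concave, and

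$$\Psi(\lambda)\le N\lambda+T(N)\qquad\text{for every integer }N\ge1.\tag{2}$$

### 2.2 Target Measures

The estimation error is the maximal IMSE, $\max_i\mathrm{IMSE}_i$, where $\mathrm{IMSE}_i=\int\mathrm{MSE}_i\,dP$.

For selection, fix an indifference parameter $\delta_0>0$ and let $\hat\imath(x)$ minimize $\hat y_i(x)$. Then

$$\mathrm{IPFS}=\Pr\Big(y_{\hat\imath(X_0)}(X_0)-\min_iy_i(X_0)\ge\delta_0\ \Big|\ X_1,\dots,X_m\Big).$$

Both measures are functions of $X_1,\dots,X_m$. Probabilities and expectations in the theorems refer to these points.

## 3 Convergence Rates of the Maximal IMSE

The following assumptions apply to each design.

**A.1** The model is correctly specified, with known kernel and noise variances. The simulation errors are centered, mutually independent and independent of the $M_i$. Their variances satisfy $0<\underline\sigma^2\le\sigma^2(x)\le\overline\sigma^2<\infty$.

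**A.2** $0<\sum_l\mu_l<\infty$.

**A.3** There are $r>1$ and $\rho\ge1$ such that $P(\ell_\lambda>t)\le(\rho^2\gamma(\lambda)/t)^r$ for all $\lambda,t>0$.

**A.4** The components of $f$ belong to $\mathbb H$, and $\int ff^\top dP$ is nonsingular.

Only A.3 differs from LGD. They require $r\ge2$ and

$$\int|\phi_l|^{2r}\,dP\le\rho^{2r}\qquad\text{for every }l.\tag{3}$$

By Minkowski's inequality, (3) gives $\|\ell_\lambda\|_{L_r(P)}\le\rho^2\gamma(\lambda)$. Markov's inequality then gives A.3. Unlike (3), A.3 can often be checked without knowing the eigenfunctions. For example, a dot-product kernel on a uniformly sampled sphere has $\ell_\lambda\equiv\gamma(\lambda)$ by symmetry (Long et al. 2024), so A.3 holds for every $r$.

Put $r'=r/(r-1)$, $\overline\lambda=\overline\sigma^2/(mn)$ and $\underline\lambda=\underline\sigma^2/(mn)$. The remainders in expectation and in probability are, respectively,

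$$S_m(a)=\sum_{l\ge1}\mu_l\min\Big(1,\frac lm\Big)^{r-1}e^{-am/l^{r'}},\qquad U_m(L)=\sum_{l>L}\mu_l\min\Big(1,\frac lm\Big)^{r-1}.$$

Neither depends on $n$. We begin with one SK model.

**THEOREM 1.** *Assume A.1–A.3. There are $c,C>0$, depending only on $r$ and $\rho$, such that the following hold for all $m,n\ge1$.*

*(i) $\mathbb EV\le5\Psi(\overline\lambda)+CS_m(c)$.*

*(ii) For every integer $1\le L\le m$ there is an event $\Omega_L$ such that*

$$\Pr(\Omega_L^c)\le Ce^{-cm/L^{r'}},\qquad \mathbb E[V\mathbf 1_{\Omega_L}]\le5\Psi(\overline\lambda)+CU_m(L).$$

The next theorem shows that every term is needed. Part (i) collects the classical lower bounds cited in Section 1.2.

**THEOREM 2.** *Assume A.1 and A.2.*

*(i) Every kernel satisfies $V\ge T(m)$, $\mathbb EV\ge\Psi(\underline\lambda)$, and $\Pr(V\ge\xi\Psi(\underline\lambda))\ge1-\xi$ for $0<\xi<1$.*

*(ii) Let $r>1$, $m\ge1$ and the sequence $(\mu_l)$ be given. There are a distribution $P$ and a continuous kernel with these eigenvalues, whose complete eigenbasis satisfies (3) with $\rho=5$, such that for every $n$*

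$$\mathbb EV\ge cS_m(C),\qquad \Pr\big(V\ge cU_m(m^{1/r'})\big)\ge c.$$

*The constants $c,C>0$ depend only on $r$.*

*(iii) There is also one such distribution and kernel, not depending on $m$, for which $\Pr(V\ge\mu_{\lceil4m^{1/r'}\rceil})\ge7/8$ for all $m$ and $n$.*

Consequently, for every spectrum and every $\rho\ge5$,

$$c\{\Psi(\underline\lambda)+S_m(C)\}\ \le\ \sup\mathbb EV\ \le\ C\{\Psi(\overline\lambda)+S_m(c)\}.\tag{4}$$

The supremum is over all distributions and kernels that have this spectrum and satisfy A.3. The same holds with (3) in place of A.3.

The weights in $S_m$ have a simple meaning. A sample of size $m$ can miss about $l(l/m)^{r-1}$ directions in the span of the first $l$ eigenfunctions. This number falls below one at $l\approx m^{1/r'}$, and for smaller $l$ a miss is exponentially unlikely.

We now state the main rate result for $k$ designs with unknown trends.

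**THEOREM 3.** *Assume A.1–A.4 and let $0<\xi<1$. There are $c,C,m_0>0$, not depending on $m$ or $n$, such that for each $m\ge m_0$ and $n\ge1$, with probability at least $1-\xi$,*

$$\max_i\mathrm{IMSE}_i\le C\max_i\Big\{\Psi_i\Big(\frac1{mn}\Big)+U_{i,m}(cm^{1-1/r})\Big\}.\tag{5}$$

*After adjusting the constants, the right side is bounded as follows.*

*(i) (Finite-rank kernels) If every kernel has finite rank, it is at most $C/(mn)$.*

*(ii) (Exponentially decaying kernels) If $\mu_{i,l}\le c_1\exp(-c_2l^{\kappa/d})$ for all $i,l$, with $c_1,c_2,\kappa>0$, it is at most*

$$C\Big\{\frac{\log^{d/\kappa}(mn)}{mn}+\exp\big(-cm^{(1-1/r)\kappa/d}\big)\Big\}.$$

*(iii) (Polynomially decaying kernels) If $\mu_{i,l}\le c_1l^{-\alpha}$ for all $i,l$, with $\alpha=1+2\nu/d$ and any $\nu>0$, it is at most*

$$C\big\{(mn)^{-2\nu/(2\nu+d)}+R_{\alpha,r}(m)\big\}.$$

**REMARK 1** *(Sharpness).* Since $\mathrm{IMSE}_i\ge V_i$, Theorem 2 shows that each rate is attained with probability bounded away from zero, up to the values of $c$ and $C$. In case (ii), and in case (iii) with $r\ne\alpha$, one kernel satisfying (3) attains the rate for all $m$ and $n$.

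**REMARK 2** *(Size of the improvement).* Take $d=1$, $\nu=3/2$ and $r=2$. The bound of LGD is $\max\{(mn)^{-3/4},\,n^{1/2}\log^2(mn)/m\}$, which is at least of order $m^{-9/10}$ whatever $n$ is. The sharp bound is $(mn)^{-3/4}+m^{-2}$.

**REMARK 3** *(Choosing $m$ and $n$).* The bounds of LGD led them to recommend $n=O(1)$. Let $n_{\rm tot}=mn$ be the budget per design. In case (iii), the optimal rate $n_{\rm tot}^{-(1-1/\alpha)}$ is guaranteed over the whole class exactly when

$$m\gtrsim\begin{cases}n_{\rm tot}^{1/\alpha},&r>\alpha,\\ n_{\rm tot}^{1/\alpha}(\log n_{\rm tot})^{1/(\alpha-1)},&r=\alpha,\\ n_{\rm tot}^{r'(\alpha-1)/\alpha^2},&r<\alpha.\end{cases}$$

In the example of Remark 2, order $n_{\rm tot}^{3/8}$ covariate points suffice. The earlier bound needs at least order $n_{\rm tot}^{5/6}$.

## 4 Convergence Rates of IPFS

LGD showed by Chebyshev's inequality that the IPFS is at most a constant times the maximal IMSE. Theorem 3 therefore also applies to the IPFS. A faster rate holds under their normality assumption.

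**A.5** The simulation errors are normally distributed.

For $\alpha>1$ define

$$N_*=\max\Big\{m^{1/\alpha},\ \min\big((mn)^{1/\alpha},m^{1-1/r}\big)\Big\}.$$

**THEOREM 4.** *(i) Assume A.1–A.5 and let $0<\xi<1$. There are $c,C,m_0>0$, not depending on $m$ or $n$, such that for each $m\ge m_0$ and $n\ge1$, with probability at least $1-\xi$,*

$$\mathrm{IPFS}\le C\max_i\Big[\min\Big\{\Psi_i\Big(\frac1m\Big),\ \Psi_i\Big(\frac1{mn}\Big)+T_i(cm^{1-1/r})\Big\}\Big]^r.$$

*If $\mu_{i,l}\le c_1l^{-\alpha}$, the right side is $O(N_*^{-(\alpha-1)r})$.*

*(ii) Let $k=2$, $q=0$, $\alpha>1$ and $r>1$, and let the errors be standard normal. For every sufficiently large $m$ and every $n$, there are a distribution and a kernel common to both designs, with $\mu_l=l^{-\alpha}$ and (3) holding with $\rho=5$, such that*

$$\Pr\big(\mathrm{IPFS}\ge cN_*^{-(\alpha-1)r}\big)\ge1/2.$$

*Here $c>0$ depends only on $\alpha$, $r$ and $\delta_0$.*

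**REMARK 4.** For fixed $n$ the rate is $m^{-2\nu r/(2\nu+d)}$, the $r$-th power of the best rate given by Theorem 5(i) of LGD for these kernels. LGD also obtain exponential rates, under further assumptions on the tail or the supremum of the MSE itself. Part (ii) shows that no exponential bound holds uniformly under A.1–A.5 alone.

## 5 An Analytical Example

The kernels in Theorem 2 are built for the purpose. The same rates arise for a standard stationary kernel when some covariate values are rare.

**PROPOSITION 1.** *Let $P$ have density $(b+1)x^b$ on $[0,1]$, where $b>0$. Let $K$ be a Matérn kernel of smoothness $\nu>0$, and put*

$$\alpha=2\nu+1,\qquad r=\frac{(b+1)\alpha}{b(\alpha-1)}.$$

*Then A.3 holds with this $r$. Under A.1, uniformly in $m\ge2$ and $n\ge1$,*

$$\mathbb EV\asymp(mn)^{-(1-1/\alpha)}+R_{\alpha,r}(m).$$

The three regimes correspond to $b(2\nu-1)$ being less than, equal to, or greater than one. For $\nu=5/2$ and the density $2x$, unlimited replication leaves an error of order $m^{-7/2}$, although the eigenvalue tail $T(m)$ has order $m^{-5}$.

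## 6 Conclusions and Discussion

Under a moment condition, the worst-case IMSE has two parts. One depends only on the budget $mn$. The other depends only on $m$ and measures what a random sample fails to observe. Formula (4) identifies both for every spectrum.

We have not determined the best constant in the exponent of $S_m$. A particular kernel may also do better than the worst case of its class. Finally, as in the theory of LGD, the kernels and noise variances are taken as known.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $v$, $V$ | MSE with known trend, and its integral |
| $\ell_\lambda$, $\gamma(\lambda)$ | leverage function and effective dimension |
| $\Psi(\lambda)$, $T(L)$ | $\lambda\gamma(\lambda)$ and $\sum_{l>L}\mu_l$ |
| $r'$ | $r/(r-1)$, so that $1/r'=1-1/r$ |
| $\mathcal N(A;s)$ | number of eigenvalues of $A$ greater than $s$, with multiplicity |
| $A\preceq B$ | $B-A$ is positive semidefinite |
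| dyadic $N$ | $N\in\{1,2,4,\dots\}$ |
| $c$, $C$ | positive constants that may change from line to line |

## Appendix B. Technical Proofs

We first rewrite the errors in feature space. Let $\varphi(x)=(\sqrt{\mu_l}\phi_l(x))_l\in\ell_2$ and $\Lambda=\operatorname{diag}(\mu_l)$, omitting coordinates with $\mu_l=0$. The space $\mathbb H$ consists of the functions $a^\top\varphi$, with norm $\|a\|$. Put

$$G=\Big(I+\sum_{j=1}^m\frac{n}{\sigma^2(X_j)}\varphi(X_j)\varphi(X_j)^\top\Big)^{-1},\qquad B=\Lambda^{1/2}G\Lambda^{1/2}\preceq\Lambda.$$

The Woodbury identity and the Cauchy–Schwarz inequality give

$$v(x)=\varphi(x)^\top G\varphi(x)=\sup_{0\ne g\in\mathbb H}\frac{g(x)^2}{\|g\|_{\mathbb H}^2+\sum_jng(X_j)^2/\sigma^2(X_j)},\qquad V=\operatorname{tr}B.\tag{6}$$

For $\lambda\ge\overline\lambda$ define $z(x)=(\Lambda+\lambda)^{-1/2}\varphi(x)$, $z_j=z(X_j)$, and

$$\Sigma=\mathbb Ez_1z_1^\top=\Lambda(\Lambda+\lambda)^{-1}\preceq I,\qquad H=I-\Sigma+\frac1m\sum_{j=1}^mz_jz_j^\top.$$

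Then $\|z(x)\|^2=\ell_\lambda(x)$. The operator $H$ is positive and invertible, and $H-I$ is trace class. Let $D(\lambda)$ be the number of eigenvalues of $H$ below $1/4$.

Since $n/\sigma^2(X_j)\ge1/(m\lambda)$, we have $G\preceq\lambda(\Lambda+\lambda)^{-1/2}H^{-1}(\Lambda+\lambda)^{-1/2}$. Hence $B\preceq\lambda\Sigma^{1/2}H^{-1}\Sigma^{1/2}$. Moreover, $H^{-1}$ is bounded by $4I$ plus an operator of rank $D(\lambda)$. Therefore

$$v(x)\le\lambda\,z(x)^\top H^{-1}z(x),\qquad \mathcal N(B;4\lambda)\le D(\lambda).\tag{7}$$

### Proof of Theorem 1

For an integer $N\ge1$, put $\lambda_N=\overline\lambda+T(N)/N$ and $D_N=D(\lambda_N)$. The sequence $\lambda_N$ is nonincreasing, and $\gamma(\lambda_N)\le2N$ by (2). By A.3, Lemma 1 below applies with $\Gamma=2\rho^2N$. It gives

$$\mathbb ED_N\le CN(N/m)^{r-1}e^{-cm/N^{r'}}.\tag{8}$$

Let $N_j=2^jL$, and let $J\ge0$ be the first index with $N_J\ge m$. We split the integral $V=\int_0^{\mu_1}\mathcal N(B;s)\,ds$ into three ranges.

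For $s\le4\lambda_{N_J}$, use $B\preceq\Lambda$. Since $\min(\mu,4\lambda)\le5\mu\lambda/(\mu+\lambda)$, this range contributes at most

$$\sum_l\min(\mu_l,4\overline\lambda)+\sum_l\min\Big(\mu_l,\frac{4T(N_J)}{N_J}\Big)\le5\Psi(\overline\lambda)+5T(N_J).$$

For $4\lambda_{N_{j+1}}\le s\le4\lambda_{N_j}$, the integrand is at most $D_{N_{j+1}}$ by (7). This interval has length at most $4T(N_j)/N_j$.

For $s\ge4\lambda_L$, the integrand is at most $D_L$. Altogether,

$$V\le5\Psi(\overline\lambda)+5T(N_J)+4\sum_{j<J}\frac{T(N_j)}{N_j}D_{N_{j+1}}+\mu_1D_L.\tag{9}$$

Apply (8), expand $T(N_j)$, and exchange the sums. The third term of (9) then has expectation at most

$$C\sum_{l>L}\mu_l\sum_{j:\,N_j<\min(l,m)}\Big(\frac{N_j}m\Big)^{r-1}e^{-cm/N_j^{r'}}\le C\sum_{l>L}\mu_l\min\Big(1,\frac lm\Big)^{r-1}e^{-cm/l^{r'}}.\tag{10}$$

In the last step we bounded the exponential by its value at $l$ and summed a geometric series, using $r>1$. The right side of (10) also bounds $5T(N_J)$, because $m/l^{r'}\le1$ for $l>m$.

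For (i), take $L=1$. By (8), $\mu_1\mathbb ED_1$ is at most a constant times the first term of $S_m(c)$.

For (ii), take $\Omega_L=\{D_L=0\}$, on which the last term of (9) vanishes. With $u=m/L^{r'}$, (8) gives $\Pr(\Omega_L^c)\le\min(1,Cu^{1-r}e^{-cu})\le Ce^{-cu}$. ∎

**LEMMA 1.** *Let $z,z_1,\dots,z_m$ be i.i.d. random vectors in $\ell_2$ with $\Sigma=\mathbb Ezz^\top\preceq I$. Suppose that $\Pr(\|z\|^2>t)\le(\Gamma/t)^r$ for all $t>0$, where $r>1$. Let $D$ be the number of eigenvalues of $H=I-\Sigma+m^{-1}\sum_iz_iz_i^\top$ below $1/4$. Then*

$$\mathbb ED\le Cu^{1-r}e^{-cu},\qquad u=m/\Gamma^{r'},$$

*where $c,C>0$ depend only on $r$. Note that $u^{1-r}=\Gamma^r/m^{r-1}$.*

**Proof of Lemma 1.** It suffices to work in finite dimension. Indeed, projecting $z$ on its first $p$ coordinates preserves the hypotheses and replaces $H$ by its compression. If the quadratic form of $H$ is below $1/4$ on the unit sphere of a finite-dimensional subspace, the same holds on the projected subspace for large $p$. The min–max principle and Fatou's lemma then give the general case.

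*Step 1: layers.* Integrating the tail bound gives

$$\mathbb E\big[\|z\|^2\mathbf 1\{\|z\|^2>t\}\big]\le r'\Gamma^rt^{1-r}.\tag{11}$$

Put $a=(4r')^{1/(r-1)}$ and $w=\max(1,u/a)$. For $j\ge0$ put $b_j=2^{-j}m/w$ and $\varepsilon_j=2^{-j/2}/32$, so that $\sum_j\varepsilon_j<1/8$. Define

$$\Sigma_*=\mathbb E[zz^\top\mathbf 1\{\|z\|^2>b_0\}],\qquad \Sigma_j=\mathbb E[zz^\top\mathbf 1\{b_{j+1}<\|z\|^2\le b_j\}],$$

and let $\hat\Sigma_j$ be the sample version of $\Sigma_j$. Since $\Sigma\preceq I$,

$$H\succeq\tfrac12I-\tfrac12\Sigma_*-\sum_{j\ge0}\big(\tfrac12\Sigma_j-\hat\Sigma_j\big).$$

Consider the unit vectors orthogonal to the eigenvectors of $\Sigma_*$ with eigenvalue above $1/4$, and to those of each $\frac12\Sigma_j-\hat\Sigma_j$ with eigenvalue above $\varepsilon_j$. On these vectors the quadratic form of $H$ is at least $1/2-1/8-1/8$. Hence

$$D\le\mathcal N(\Sigma_*;\tfrac14)+\sum_{j\ge0}\mathcal N\big(\tfrac12\Sigma_j-\hat\Sigma_j;\varepsilon_j\big).\tag{12}$$

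*Step 2: the top layer.* By (11), $\operatorname{tr}\Sigma_*\le r'(w/u)^{r-1}$. If $u\ge a$, this bound equals $1/4$, so the first term of (12) is zero. If $u<a$, that term is at most $4r'u^{1-r}\le4r'e^au^{1-r}e^{-u}$.

*Step 3: a bounded layer.* We use Lemma 3.4 of Tropp (2012): independent bounded random symmetric matrices $W_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iW_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{W_i}\Big).$$

Fix $j$ and put $A_i=b_j^{-1}z_iz_i^\top\mathbf 1\{b_{j+1}<\|z_i\|^2\le b_j\}$. Then $0\preceq A_i\preceq I$, so

$$\log\mathbb Ee^{-A_i}\preceq\mathbb Ee^{-A_i}-I\preceq-\tfrac12\mathbb EA_i=-\Sigma_j/(2b_j).$$

Apply Tropp's inequality to

$$Y=\frac m{2b_j}\Sigma_j-\sum_{i=1}^mA_i=\frac m{b_j}\big(\tfrac12\Sigma_j-\hat\Sigma_j\big),$$

treating the deterministic matrix as one more summand. By monotonicity of the trace exponential, $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Thus

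$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y=\frac m{2b_j}\operatorname{tr}\Sigma_j.$$

The function $e^y-1-y=y^2\int_0^1(1-s)e^{sy}ds$ is nonnegative and increases for $y\ge0$. By Jensen's inequality it is at least $\frac12y^2e^{y/3}$. Taking $y=m\varepsilon_j/b_j$ gives

$$\mathbb E\,\mathcal N\big(\tfrac12\Sigma_j-\hat\Sigma_j;\varepsilon_j\big)\le\frac{b_j\operatorname{tr}\Sigma_j}{m\varepsilon_j^2}\,e^{-m\varepsilon_j/(3b_j)}=\frac{1024}w\operatorname{tr}\Sigma_j\;e^{-w2^{j/2}/96}.$$

*Step 4: summation.* By (11), $\operatorname{tr}\Sigma_j\le r'u^{1-r}(2^{j+1}w)^{r-1}$. Put $x_j=w2^{j/2}$, so that $x_j\ge w\ge1$ and $2^jw\le x_j^2$. The sum in (12) has expectation at most

$$Cu^{1-r}e^{-w/192}\sum_{j\ge0}x_j^{2(r-1)}e^{-x_j/192}\le Cu^{1-r}e^{-w/192}.$$

Since $w\ge u/a$, the lemma follows. ∎

### Proof of Theorem 2

(i) The operator $\Lambda-B$ has rank at most $m$. By the min–max principle, the $l$-th eigenvalue of $B$ is at least $\mu_{l+m}$. Hence $V\ge T(m)$.

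Next, $B_{ll}=\mu_lG_{ll}\ge\mu_l/(G^{-1})_{ll}\ge w_l/Z_l$, where

$$w_l=\frac{\mu_l\underline\lambda}{\mu_l+\underline\lambda},\qquad Z_l=\frac{\underline\lambda+\mu_lm^{-1}\sum_j\phi_l(X_j)^2}{\underline\lambda+\mu_l}.$$

We have $\sum_lw_l=\Psi(\underline\lambda)$ and $\mathbb EZ_l=1$. By convexity, $V\ge\Psi(\underline\lambda)/Z$, where $Z=\sum_lw_lZ_l/\Psi(\underline\lambda)$ has mean one. Jensen's and Markov's inequalities give the two remaining claims.

(ii) For each dyadic $N\le m$, let $s_N$ be the largest power of two not exceeding $\max(1,N^r/m^{r-1})$. Then $s_N\le N$. Create $s_N$ atoms, each of mass

$$p_N=\tfrac18\max(N^{-r'},m^{-1}).$$

The conditions $N^r\le m^{r-1}$ and $N^{r'}\le m$ are equivalent. Considering the two cases separately gives

$$\sum_Ns_Np_N\le\frac18\sum_{\text{dyadic }N\le m}\big\{N^{-r'}+(N/m)^r\big\}\le\frac12,\qquad N^{-r}s_Np_N^{1-r}\le8^{r-1}.$$

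Apply Lemma 2 below, with $\mathcal G_N$ the normalized indicators of the atoms of level $N$, and $\mathcal G_N$ empty for $N>m$. By (14), an atom of level $N$ that is missed by the sample contributes at least $\mu_{2N-1}$ to $V$. It is missed with probability

$$(1-p_N)^m\ge e^{-2mp_N}\ge\exp\{-(1+m/N^{r'})/4\}.$$

The sets $I_N=\{l:2N-1\le l<4N-1\}$, for dyadic $N\le m$, cover $\{1,\dots,m\}$. They satisfy

$$\sum_{l\in I_N}\mu_l\min(1,l/m)^{r-1}\le2N\mu_{2N-1}(4N/m)^{r-1}\le4^rs_N\mu_{2N-1}.\tag{13}$$

Also $\exp(-4^{r'}m/l^{r'})\le\exp(-m/N^{r'})$ for $l\in I_N$. Summing over $N$ and using part (i), we obtain $S_m(4^{r'})\le C\,\mathbb EV+T(m)\le C\,\mathbb EV$.

For the bound in probability, keep only the levels with $4N>m^{1/r'}$. Each of their atoms is missed with probability at least $\pi_0=\exp\{-(1+4^{r'})/4\}$. Let $W$ be the sum of $\mu_{2N-1}$ over their missed atoms, and let $W_0$ be the same sum over all their atoms.

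Then $0\le W\le W_0$ and $\mathbb EW\ge\pi_0W_0$, so $\Pr(W\ge\pi_0W_0/2)\ge\pi_0/2$. By (13), $U_m(m^{1/r'})\le4^rW_0+T(m)$. The claim follows because $V\ge\max(W,T(m))$.

(iii) Apply Lemma 2 with one atom of mass $N^{-r'}/8$ for every dyadic $N$. Given $m$, take the level with $m^{1/r'}\le N<2m^{1/r'}$. Its atom is missed with probability at least $7/8$, and in that case $V\ge\mu_{2N-1}$. ∎

**LEMMA 2.** *Let $A\subseteq\{2,3,\dots\}$ and $\mathcal X=[0,1]\cup A$, embedded in $\mathbb R^d$. Let $P$ give positive mass to each point of $A$, with $P(A)\le1/2$, and spread the remaining mass uniformly on $[0,1]$.*

*For each dyadic $N$, let $\mathcal G_N$ be a set of $s_N\in\{0,1,2,4,\dots,N\}$ functions supported in $A$. Suppose that all these functions have unit norm in $L_2(P)$ and pairwise disjoint supports, and that*

$$N^{-r}\sum_{\chi\in\mathcal G_N}\int|\chi|^{2r}dP\le\tfrac32\,8^{r-1}.$$

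*Then for any nonincreasing summable $(\mu_l)$ there is a continuous kernel with these eigenvalues that satisfies (3) with $\rho=5$. For $\chi\in\mathcal G_N$ and $x$ in the support of $\chi$,*

$$K(x,x)\le\mu_N\chi(x)^2,\qquad v(x)\ge\frac{\mu_{2N-1}\,\chi(x)^2}{1+\mu_{2N-1}\,n\,\underline\sigma^{-2}\sum_j\chi(X_j)^2}.\tag{14}$$

*If the functions $\chi$ are the normalized indicators of all points of $A$, the eigenfunctions form a complete basis.*

**Proof of Lemma 2.** Take the cosine basis on $[0,1]$, extend it by zero, and normalize it in $L_2(P)$. Its members are bounded by $2$. Allocate them in order, giving $N-s_N$ of them to level $N$. Level $N$ will produce the functions $\phi_l$ with $N\le l<2N$. If $s_N=0$, use the cosines themselves.

Otherwise write $s=s_N$ and $h=N/s$. Apply a normalized $s\times s$ Hadamard matrix to $\mathcal G_N$. This produces $s$ orthonormal functions, each with absolute value $s^{-1/2}\sum_{\chi\in\mathcal G_N}|\chi|$.

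Form $s$ groups, each consisting of one of these functions followed by $h-1$ cosines. Apply the orthogonal $h\times h$ Haar matrix to each group. The first column of this matrix is constant and equal to $h^{-1/2}$. The other nonzero entries of any row have absolute values $2^{-j/2}$, one for each $1\le j\le\log_2h$.

The resulting $N$ functions are orthonormal, and their span contains $\mathcal G_N$. They satisfy

$$|\phi_l|\le2(1+\sqrt2)\ \text{ on }[0,1],\qquad |\phi_l|=N^{-1/2}\sum_{\chi\in\mathcal G_N}|\chi|\ \text{ on }A.$$

Hence $\int|\phi_l|^{2r}dP\le23.4^r+\frac32\,8^{r-1}\le25^r$.

The series $K(x,x')=\sum_l\mu_l\phi_l(x)\phi_l(x')$ converges uniformly on $[0,1]^2$, and it is a finite sum when an argument lies in $A$. So $K$ is continuous. The first bound in (14) follows from the values of $|\phi_l|$ on $A$. For the second, we may assume $\mu_{2N-1}>0$. Then $\|\chi\|_{\mathbb H}^2\le1/\mu_{2N-1}$, and we take $g=\chi$ in (6). The completeness claim holds because only orthogonal transformations of finite blocks were used. ∎

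### Proof of Theorem 3

We first control the trend term in (1), uniformly in $n$. By A.4, each regressor has the form $f_s=a_s^\top\varphi$. The Woodbury identity gives $\eta_s(x)=a_s^\top G\varphi(x)$. Since $G\preceq I$,

$$\eta_s(x)^2\le(a_s^\top Ga_s)\,v(x)\le\|f_s\|_{\mathbb H}^2\,v(x).$$

Furthermore, $K_y\preceq(\operatorname{tr}K_y)I$, so

$$F^\top K_y^{-1}F\succeq\frac{m^{-1}F^\top F}{m^{-1}\sum_jK(X_j,X_j)+\overline\sigma^2}.$$

The right side does not involve $n$. By the law of large numbers, A.2 and A.4, it converges almost surely to a positive definite matrix. Thus there are a constant $C$ and events of probability tending to one on which

$$\mathrm{MSE}_i(x)\le Cv_i(x)\qquad\text{for all }i,\ x\text{ and }n.\tag{15}$$

Take $L=\lceil cm^{1/r'}\rceil$. If $c$ is small and $m$ is large, Theorem 1(ii) gives $\Pr(\Omega_L^c)\le\xi/(3k)$ for each design. Apply Markov's inequality at level $\xi/(3k)$ to each $V_i\mathbf 1_{\Omega_L}$. A union bound and (15) now give (5).

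(i) For large $m$ we have $U_m(cm^{1/r'})=0$. Also $\Psi(\lambda)\le\lambda\operatorname{rank}\Lambda$.

(ii) Here $U_m(N)\le T(N)\le C\exp(-cN^{\kappa/d})$, which bounds the remainder. For the leading term, use (2) with $N=\lceil C\log^{d/\kappa}(mn)\rceil$ and $C$ large.

(iii) Taking $N=\lceil\lambda^{-1/\alpha}\rceil$ in (2) gives $\Psi(\lambda)\le C\lambda^{1-1/\alpha}$ for $\lambda\le1$. Moreover,

$$U_m(cm^{1/r'})\le Cm^{1-r}\sum_{cm^{1/r'}<l\le m}l^{r-1-\alpha}+Cm^{1-\alpha}.$$

The sum is $O(m^{r-\alpha})$ if $r>\alpha$, $O(\log m)$ if $r=\alpha$, and $O(m^{(r-\alpha)/r'})$ if $r<\alpha$. Since $r/r'=r-1$, these give the three cases of $R_{\alpha,r}(m)$. ∎

### Proof of Theorem 4

(i) A false selection at $x$ requires $|\hat y_i(x)-y_i(x)|\ge\delta_0/2$ for some $i$. Given the covariate points, this prediction error is $N(0,\mathrm{MSE}_i(x))$. On the event (15) there is therefore a constant $a>0$ with

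$$\mathrm{IPFS}\le\sum_iQ_i,\qquad Q_i=\int e^{-a/v_i}\,dP=\int_0^\infty P(v_i>t)\,\frac a{t^2}e^{-a/t}\,dt.\tag{16}$$

We bound $Q=Q_i$ in two ways.

*First bound.* Choose $L$ as in the proof of Theorem 3. On $\Omega_L$, (7) gives $v\le4\lambda_L\ell_{\lambda_L}$. By A.3, $P(v>t)\le(4\rho^2\Psi(\lambda_L)/t)^r$. Subadditivity of $\Psi$ and (2) give $\Psi(\lambda_L)\le\Psi(\overline\lambda)+2T(L)$. So on $\Omega_L$,

$$Q\le C\{\Psi(\overline\lambda)+T(L)\}^r.\tag{17}$$

*Second bound.* Take $\lambda=\overline\sigma^2/m\ge\overline\lambda$. Put

$$H_+=H+z_0z_0^\top/m,\qquad h_0=z_0^\top H_+^{-1}z_0/m.$$

By the Sherman–Morrison formula and (7), $h_0\ge v(X_0)/(v(X_0)+\overline\sigma^2)$.

Let $\Pi$ be the spectral projection of $H_+$ onto its eigenvalues below $1/4$. Its rank is at most $D(\lambda)$, because $H_+\succeq H$. For $0\le j\le m$ put $g_j=z_j^\top\Pi H_+^{-1}z_j/m\ge0$. Since $m^{-1}\sum_{j=0}^mz_jz_j^\top\preceq H_+$,

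$$h_0\le\frac{4\ell_\lambda(X_0)}m+g_0,\qquad \sum_{j=0}^mg_j\le\operatorname{tr}\Pi\le D(\lambda).$$

The $g_j$ are exchangeable. Lemma 1 with $\Gamma=\rho^2\gamma(\lambda)$ therefore gives $\mathbb Eg_0\le C(\gamma(\lambda)/m)^r$. By A.3 and Markov's inequality,

$$\Pr(h_0>s)\le C\Big(\frac{\gamma(\lambda)}{ms}\Big)^r\qquad\text{for }0<s\le1.$$

Take $s=t/(t+\overline\sigma^2)$, and note that $\gamma(\lambda)/m=\Psi(\lambda)/\overline\sigma^2$. We obtain

$$\Pr(v(X_0)>t)\le C\,\Psi(1/m)^r(1+\overline\sigma^2/t)^r.$$

By (16), $\mathbb EQ\le C\Psi(1/m)^r$. Markov's inequality, (17) and a union bound prove the general claim. The polynomial case follows from $\Psi(\lambda)\le C\lambda^{1-1/\alpha}$ and $T(L)\le CL^{1-\alpha}$.

(ii) Suppose that a point $x$ has $K(x,x)\le8$ and $v(x)\ge c_0>0$. The predicted difference $\hat y_1(x)-\hat y_2(x)$ is centered normal with variance at most $16$. It therefore lies in $[-4,4]$ with probability at least $1/2$.

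The error of this prediction is independent of the simulation output and is $N(0,2v(x))$. With probability bounded below, it exceeds $4+\delta_0$ in the direction unfavorable to the selected design. Hence the probability of false selection at $x$ is at least a positive constant depending on $c_0$ and $\delta_0$.

It remains to produce a set of such points with mass at least $cN_*^{-(\alpha-1)r}$. Let $N$ be dyadic with $N_*\le N<2N_*$.

*Case $\alpha\le r'$.* Here $N_*=m^{1/\alpha}$, and $m^{1/r'}\le N\le m$ for large $m$. Use the kernel of Theorem 2(ii). Its atoms of level $N$ have mass $1/(8m)$. By (14), they satisfy $K(x,x)\le8mN^{-\alpha}\le8$, and those that are missed satisfy $v(x)\ge8\cdot4^{-\alpha}$.

Each atom is sampled with probability at most $1/8$. So at least half of them are missed with probability at least $3/4$. The missed atoms then have total mass at least $(N/m)^r/32\ge N_*^{-(\alpha-1)r}/32$.

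*Case $\alpha>r'$.* Here $N_*=\min((mn)^{1/\alpha},m^{1/r'})$ and $(\alpha-1)r>\alpha>r'$. Use two atoms $x'$ and $x''$, with masses

$$p'=N^{-r'}/4,\qquad p''=N^{-(\alpha-1)r}/4\le p'.$$

Set $\chi(x'')=N^{\alpha/2}$. Since $p''N^\alpha\le1/4$, we can choose $\chi(x')$ so that $\chi$ has unit norm. Then $\chi(x')^2\le1/p'$, and

$$N^{-r}\int|\chi|^{2r}dP\le4^{r-1}+\tfrac14.$$

Apply Lemma 2 with $\mathcal G_N=\{\chi\}$ and all other levels empty. It gives $K(x'',x'')\le1$ and

$$v(x'')\ge\Big(2^\alpha+nN^{-\alpha}\sum_j\chi(X_j)^2\Big)^{-1}.$$

If $N\ge m^{1/r'}$, then $m(p'+p'')\le1/2$, so the sum vanishes with probability at least $1/2$. Otherwise $N^\alpha\ge mn$, and Markov's inequality shows that the sum is at most $2m$ with probability at least $1/2$. In both cases $v(x'')\ge1/(2^\alpha+2)$ with probability at least $1/2$. The point $x''$ has the required mass. ∎

### Proof of Proposition 1

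We use two standard facts. The space $\mathbb H$ is the restriction to $[0,1]$ of the Sobolev space $H^{\alpha/2}(\mathbb R)$, with equivalent norms (Wendland 2005, Chapter 10). The eigenvalues satisfy $\mu_l\asymp l^{-\alpha}$ (Widom 1963). In particular, $\gamma(\lambda)\asymp\lambda^{-1/\alpha}$ for $\lambda\le1$.

*Verification of A.3.* By the Cauchy–Schwarz inequality,

$$\ell_\lambda(x)=\sup_{0\ne g\in\mathbb H}\frac{g(x)^2}{\|g\|_{L_2(P)}^2+\lambda\|g\|_{\mathbb H}^2}\le\frac C\lambda.$$

Let $J\subseteq[0,1]$ be an interval of length $h$ containing $x$. Rescaling the Sobolev embedding gives

$$g(x)^2\le C\Big(h^{-1}\int_Jg(t)^2dt+h^{\alpha-1}\|g\|_{\mathbb H}^2\Big).$$

If $\lambda\le x^b$, take $h=(\lambda x^{-b})^{1/\alpha}/4$ and choose $J\subseteq[x/2,1]$. The density is at least $(x/2)^b$ on $J$, so

$$\ell_\lambda(x)\le C\lambda^{-1/\alpha}x^{-b(1-1/\alpha)}.$$

If $x^b<\lambda\le1$, the same bound follows from $\ell_\lambda\le C/\lambda$. If $\lambda>1$, then $\ell_\lambda\le C/\lambda\le C\gamma(\lambda)$.

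Since $b(1-1/\alpha)=(b+1)/r$, we have $\ell_\lambda(x)\le C\gamma(\lambda)x^{-(b+1)/r}$ for all $\lambda$. This proves A.3, because $X_0^{b+1}$ is uniform on $[0,1]$.

*Upper bound.* We apply Theorem 1(i). Put $L=m^{1/r'}$. The terms of $S_m(c)$ with $l>L$ were bounded in the proof of Theorem 3. For $l\le L$ we have $e^{-c(L/l)^{r'}}\le C(l/L)^\alpha$. These terms therefore sum to at most

$$CL^{-\alpha}L^r/m^{r-1}=CL^{-\alpha}\le CR_{\alpha,r}(m).$$

*Lower bound.* Theorem 2(i) gives the leading term. For $x\ge m^{-1/(b+1)}$, put $h=\varepsilon/(mx^b)\le\varepsilon x$. If $\varepsilon=\varepsilon(b)$ is small, then $[x-h,x+h]$ has mass at most $1/(2m)$. It thus contains no sample point with probability at least $1/2$.

On that event, take $g$ in (6) to be a rescaled smooth bump supported in this interval, with $g(x)=1$. It has $\|g\|_{\mathbb H}^2\le Ch^{1-\alpha}$. Hence $\mathbb Ev(x)\ge c(mx^b)^{1-\alpha}$. Integrating against $P$ and substituting $s=x^{b+1}$ gives

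$$\mathbb EV\ge cm^{1-\alpha}\int_{1/m}^1s^{-\alpha/r}ds\ge cR_{\alpha,r}(m).\qquad∎$$
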